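# GLOBAL CONVERGENCE OF AUGMENTED LAGRANGIAN METHODS AND THE TOPOLOGY OF COMPACT FEASIBLE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended constraint qualifications ensure that accumulation points of the safeguarded augmented Lagrangian method are feasible KKT points with bounded multipliers. We determine when the constraints can be rewritten so that this guarantee holds globally. We consider $C^1$ second-order cone constraints whose feasible set is nonempty and compact and satisfies a local error bound, as it does under relaxed quasinormality. A $C^1$ reformulation, possibly with auxiliary variables, is called reliable if the following holds for every $C^1$ objective with bounded gradient: every augmented Lagrangian sequence has bounded multipliers, and its original variables remain bounded and accumulate only at KKT points of the original problem. We prove that a reliable formulation exists if and only if the feasible set is aspherical. One with a compact feasible set exists if and only if the original feasible set is contractible, and one without auxiliary variables exists if and only if it is smoothly cellular. In particular, no number of auxiliary variables yields a reliable formulation of a sphere of dimension at least two. If the reformulation must have a globally Lipschitz Jacobian, the fundamental group must also have polynomial growth.

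**Key words.** Nonlinear second-order cone programming, augmented Lagrangian, extended quasinormality, error bound, extended formulations, aspherical spaces

**MSC codes.** 90C30, 90C46, 65K05, 55P20

## 1. Introduction.

A convergence theorem for an augmented Lagrangian method must exclude two failures. The multipliers may diverge as the iterates approach the feasible set, or the iterates may approach an infeasible stationary point of the constraint violation.

The first failure is now well understood. In nonlinear programming, it is prevented by relaxed quasinormality [2]. For constraints with locally Lipschitz derivatives, this condition is equivalent to the local error bound and is the weakest condition with this property [1]; see also [13]. For nonlinear second-order cone programming (NSOCP), dos Santos and da Silveira [19] introduced a relaxed quasinormality condition (RQN) that yields both a local error bound and dual boundedness.

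The second failure is usually excluded by assumption. In [19], RQN is extended to infeasible points, and every accumulation point satisfying the extended condition (ERQN) is shown to be a feasible KKT point. Other extended qualifications play the same role [4]. Complexity analyses use inequalities of Polyak–Łojasiewicz type for the constraint violation [18, 22]. Since the accumulation points are not known in advance, such conditions give an a priori guarantee only if they hold wherever the iterates may go.

These conditions depend on how the feasible set is described. The unit circle, written as $\|x\|^2=1$, has an infeasible stationary point at the origin. Written as $x=(\cos y,\sin y)$, it has none, and no false KKT points appear. For the two-dimensional sphere, spherical coordinates also remove the infeasible stationary point, but they create false KKT points at the poles. Could a better description, with more variables and arbitrary cone constraints, avoid both defects?

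We answer this question for every nonempty compact feasible set that satisfies a local error bound. We call a formulation *reliable* if the conclusions of [19, Theorem 6.18] hold for it globally, in the sense of Definition 3.2. The existence of a reliable formulation turns out to be a topological property of the feasible set:

- With arbitrary auxiliary variables, it is equivalent to *asphericity*: the set is connected and its homotopy groups $\pi_i$ vanish for $i\ge2$.
- With auxiliary variables that are bounded on the new feasible set, it is equivalent to *contractibility*. One such variable is enough.
- Without auxiliary variables, it is equivalent to *cellularity*: the set has arbitrarily small open neighborhoods diffeomorphic to $\mathbb R^n$. One redundant inequality is enough.

Thus spheres of dimension at least two, spherical shells in $\mathbb R^3$, and the rotation group $SO(3)$ have no reliable formulation. Every connected planar set satisfying our assumption has one. To our knowledge, these characterizations are new even for nonlinear programming.

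The closest work is that of Boumal, Criscitiello, and Rebjock [6]. They show that the minimizers of a smooth, globally Polyak–Łojasiewicz function on a contractible domain form a contractible manifold, and they characterize these manifolds up to diffeomorphism. In our setting the feasible set is prescribed, need not be a manifold, and is only a projection of the set of minimizers. The case without auxiliary variables parallels results on global attractors and stabilization [3, 8, 21]. Parametrizations that create no false stationary points are studied in [15].

The main difficulty lies in the auxiliary variables, since a projection of a contractible set can have complicated topology. We show that convergence of the method for the objectives $\|x-p\|^2$ forces the projection to behave cohomologically like a fibration. A spectral sequence argument going back to Borel and Serre [5] then applies. For the converse, we turn the universal cover of a neighborhood of the feasible set into a constraint system, using a theorem of Stallings [20] and a device of Klee [14].

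Section 2 collects preliminary results. Section 3 defines reliable formulations and states the main theorem. Necessity is proved in Section 4 and sufficiency in Section 5. Section 6 treats formulations with Lipschitz Jacobians.

***Notation.*** Norms are Euclidean, $B(p,r)$ is an open ball, and $\Pi_C$ is the projection onto a closed convex set $C$. Smooth means $C^\infty$. A continuous nonnegative function is *proper* if its sublevel sets are compact.

## 2. Preliminaries and the NSOCP problem.

Let $\mathbb L$ be a finite product of Lorentz cones $\{(s_0,\widehat s):s_0\ge\|\widehat s\|\}$, where one-dimensional factors are $\mathbb R_+$. We consider

$$
\text{(NSOCP)}\qquad \min f(x)\quad\text{s.t.}\quad G(x)\in\mathbb L,
$$

with $f$ and $G$ of class $C^1$ on $\mathbb R^n$, $n\geq1$. The feasible set is denoted by $\Omega$. A *KKT point* is a point $x\in\Omega$ for which some $\mu\in\mathbb L$ satisfies $\nabla f(x)=DG(x)^T\mu$ and $\langle\mu,G(x)\rangle=0$.

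Set $q(x):=\Pi_{\mathbb L}(-G(x))$ and $\psi(x):=\|q(x)\|=\operatorname{dist}(G(x),\mathbb L)$. The function $\psi^2$ is $C^1$, and

$$
\langle q(x),G(x)\rangle=-\psi(x)^2,\qquad \psi(x)\nabla\psi(x)=-DG(x)^Tq(x)\qquad(x\notin\Omega). \tag{2.1}
$$

An equation $h(x)=0$ is represented by two opposite scalar blocks, which together contribute $h(x)^2$ to $\psi(x)^2$. Throughout the paper we assume the following.

**(A)** *The set $\Omega$ is nonempty and compact, and there is $\kappa>0$ such that $\operatorname{dist}(x,\Omega)\le\kappa\psi(x)$ on a neighborhood of $\Omega$.*

For nonempty compact $\Omega$, assumption (A) holds if RQN holds at every feasible point [19, Theorem 6.16]. Hence it also holds under quasinormality or Robinson's condition.

LEMMA 2.1. *There exists $r_0>0$ such that:*

*(a) $\|\nabla\psi\|$ is bounded away from zero on $\{x:0<\operatorname{dist}(x,\Omega)\le r_0\}$;*

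*(b) for every $p\in\Omega$, the problem with objective $\|x-p\|^2$ has no KKT point with $0<\|x-p\|\le r_0$.*

*Proof.* Choose $r_0$ so that the error bound holds on the closed $r_0$-neighborhood of $\Omega$, and $\|DG(x)-DG(x')\|\le1/(4\kappa)$ for points $x,x'$ of that neighborhood with $\|x-x'\|\le r_0$.

For (a), let $p\in\Omega$ be nearest to $x$. Since $\langle q(x),G(p)\rangle\ge0$, (2.1) gives

$$
\psi(x)\le\Big\langle \frac{q(x)}{\psi(x)},G(p)-G(x)\Big\rangle\le\Big(\|\nabla\psi(x)\|+\frac1{4\kappa}\Big)\kappa\psi(x).
$$

Thus $\|\nabla\psi(x)\|\ge3/(4\kappa)$. For nonlinear programming, this implication appears in [1].

For (b), let $x\in\Omega$ with $0<\|x-p\|\le r_0$, and put $x_t:=x+t(p-x)$ for $0<t\le1$. The vector $G(x_t)$ is within $t\|p-x\|/(2\kappa)$ of $(1-t)G(x)+tG(p)\in\mathbb L$. Hence some $a_t\in\Omega$ satisfies $\|a_t-x_t\|\le t\|p-x\|/2$. Any cluster point $d$ of $(a_t-x)/t$ as $t\downarrow0$ satisfies $\langle x-p,d\rangle<0$. If $\mu$ were a KKT multiplier at $x$, then $\langle\mu,G(a_t)-G(x)\rangle\ge0$ would give $2\langle x-p,d\rangle=\langle\mu,DG(x)d\rangle\ge0$, a contradiction. ∎

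The next lemma is a form of Łojasiewicz's retraction argument.

LEMMA 2.2. *Let $O\subseteq\mathbb R^N$ be open, and let $\Psi:O\to[0,\infty)$ be continuous and $C^1$ outside $S:=\Psi^{-1}(0)$. Suppose that*

$$
\theta(t):=\inf\{\|\nabla\Psi(z)\|:0<\Psi(z)\le t\}>0\qquad\text{for every }t>0. \tag{2.2}
$$

*Let $a\in(0,\infty]$ be such that $\{\Psi\le t\}$ is closed in $\mathbb R^N$ for all $t<2a$. Then there is a continuous function $\Psi_1$, smooth outside $S$, with*

$$
\tfrac12\Psi\le\Psi_1\le2\Psi,\qquad\|\nabla\Psi_1-\nabla\Psi\|\le\tfrac14\|\nabla\Psi\|\ \text{ outside }S,
$$

*such that $W:=\{\Psi_1<a\}$ has the following properties.*

*(a) There is a strong deformation retraction of $W$ onto $S$ along which $\Psi_1$ does not increase. Its final map $R$ satisfies $\|R(z)-z\|\le3\Psi(z)/\theta(4\Psi(z))$ for $z\notin S$.*

*(b) If $S$ is compact and $0<t<t'<a$, then $\{\Psi_1\le t'\}$ is compact, and some diffeomorphism of $W$ fixing $S$ maps it into $\{\Psi_1\le t\}$.*

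*Proof.* Approximate $\Psi$ on $O\setminus S$ by a smooth function in the strong $C^1$ topology [12, Chapter 2], and set $\Psi_1=0$ on $S$.

Along the trajectory of $-\nabla\Psi_1/\|\nabla\Psi_1\|^2$ from $z\in W\setminus S$, the function $\Psi_1$ decreases at unit rate. The speed is at most $4/(3\theta(4\Psi(z)))$. By the closedness assumption, the trajectory exists up to time $\Psi_1(z)$ and converges to a point $R(z)\in S$.

Its position at time $s\Psi_1(z)$ is continuous in $(z,s)$ for $z\notin S$ and $s<1$. It is Lipschitz in $s$ with constant $3\Psi(z)/\theta(4\Psi(z))$. It therefore extends continuously to $W\times[0,1]$, fixing $S$. This proves (a).

In (b), the sublevel set is closed, and it is bounded by (a). Multiply the vector field by a nonnegative smooth cutoff that equals one on $\{t\le\Psi_1\le t'\}$ and has compact support in $W\setminus S$. The flow at time $t'-t$ is the required diffeomorphism. ∎

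We apply Lemma 2.2 to $\psi$ on $O=\{\operatorname{dist}(\cdot,\Omega)<r_0\}$, with $2a=\min_{\operatorname{bd}O}\psi$. This gives a function $\psi_1$ and a bounded open set

$$
U:=\{\psi_1<a\}.
$$

The sets $\{\psi_1<t\}$, $0<t\le a$, form a neighborhood basis of $\Omega$, and each deformation retracts onto $\Omega$. Having fixed $U$, we decrease $r_0$ so that $B(p,r_0)\subseteq U$ for all $p\in\Omega$.

Let $b:[0,a)\to[0,\infty)$ be smooth and convex, vanish exactly on $[0,a/2]$, and tend to infinity at $a$. Then $\beta:=b\circ\psi_1$ is smooth and proper on $U$ and vanishes near $\Omega$. With $\nu:=\nabla\psi_1/\|\nabla\psi_1\|$, there is $\theta_0>0$ such that, on $U\setminus\Omega$,

$$
\langle\nabla\psi,\nu\rangle\ge\theta_0,\qquad\nabla\beta=\|\nabla\beta\|\,\nu,\qquad\|\nabla\beta\|\ge\theta_0\ \text{ wherever }\beta\ge1. \tag{2.3}
$$

We also use four classical results. Manifolds in these statements are smooth and have no boundary.

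- **(T1)** If $Y$ is a contractible $n$-manifold, $n,j\ge1$, and $n+j\ge5$, then $Y\times\mathbb R^j$ is diffeomorphic to $\mathbb R^{n+j}$ [20].
- **(T2)** If every compact subset of an $n$-manifold lies in an open subset diffeomorphic to $\mathbb R^n$, then the manifold is diffeomorphic to $\mathbb R^n$ (Brown and Stallings; see [17]).
- **(T3)** A smooth embedding of a closed ball of $\mathbb R^n$ into $\mathbb R^n$ extends to a diffeomorphism of $\mathbb R^n$ [12, Chapter 8].
- **(T4)** A connected complete Riemannian manifold carries a smooth proper function $\varrho\ge0$ with $\|\nabla\varrho\|\le1$, obtained by smoothing a distance function [9].

## 3. Reliable formulations.

We first specify the reformulations and the sequences under consideration.

DEFINITION 3.1. *A* formulation *of $\Omega$ with $\ell\ge0$ auxiliary variables is a system*

$$
F(z)\in\mathbb K,\qquad z=(x,y)\in\mathbb R^n\times\mathbb R^\ell,
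$$

*where $F$ is $C^1$, $\mathbb K$ is a finite product of Lorentz cones, and the projection $P(x,y):=x$ maps the feasible set $S:=F^{-1}(\mathbb K)$ onto $\Omega$. The formulation is* bounded *if $S$ is compact.*

We write $\Psi(z):=\operatorname{dist}(F(z),\mathbb K)$. An *augmented Lagrangian sequence* for $f$ consists of points $z^k=(x^k,y^k)$ and multipliers $\mu^k$ with

$$
\mu^k=\Pi_{\mathbb K}\big(\widetilde\mu^k-\rho_kF(z^k)\big),\qquad(\nabla f(x^k),0)-DF(z^k)^T\mu^k\to0. \tag{3.1}
$$

Here $\{\widetilde\mu^k\}\subset\mathbb K$ is bounded and $\rho_k>0$. We require that either $\rho_k\to\infty$, or $\rho_k$ is eventually constant and $\mu^k-\widetilde\mu^k\to0$. Every run of the safeguarded method [19, Algorithm 6.1] has this form.

When $\widetilde\mu^k=0$ and $\rho_k\to\infty$, we speak of a *penalty sequence*. In that case $\|\mu^k\|=\rho_k\Psi(z^k)$, and the residual in (3.1) is the gradient of $f\circ P+\frac{\rho_k}2\Psi^2$.

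DEFINITION 3.2. *A formulation is* reliable *if, for every $f\in C^1(\mathbb R^n)$ with bounded gradient and every augmented Lagrangian sequence for $f$, the sequences $\{x^k\}$ and $\{\mu^k\}$ are bounded and every accumulation point of $\{x^k\}$ is a KKT point of* (NSOCP).

Since $\Omega$ is compact, any $C^1$ objective can be modified away from $\Omega$ to have a bounded gradient. We can now state the main result, with asphericity and cellularity as defined in Section 1.

THEOREM 3.3. *Suppose that (A) holds.*

*(a) The set $\Omega$ has a reliable formulation if and only if it is aspherical. In that case, $2n+10$ auxiliary variables suffice.*

*(b) It has a bounded reliable formulation if and only if it is contractible. In that case, one auxiliary variable suffices, and none is needed when $n\le3$.*

*(c) It has a reliable formulation without auxiliary variables if and only if it is cellular. In that case, it suffices to add one redundant smooth inequality to $G(x)\in\mathbb L$.*

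*In each case, the formulation can be chosen as smooth as $G$ and such that $\inf_{z\notin S}\|\nabla\Psi(z)\|>0$.*

The last property is the global Polyak–Łojasiewicz inequality for $\Psi^2$.

*Example* 3.4. The shell $\{x\in\mathbb R^n:1\le\|x\|\le2\}$ is described by the Lorentz constraint $\|x\|\le2$ and the inequality $\|x\|^2-1\ge0$. Robinson's condition holds on it, and it is homotopy equivalent to the sphere of dimension $n-1$. For $n=2$, it has a reliable formulation but no bounded one. For $n\ge3$, it has none.

There is also no reliable formulation of the orthogonality constraints $X^TX=I$, with $X\in\mathbb R^{d\times r}$, $d\ge3$, and $1\le r\le d$. For $r=d$, this set is disconnected. For $r<d$, it is a closed manifold of positive dimension with finite fundamental group, so its universal cover is not contractible.

*Example* 3.5. Connected open subsets of the plane are aspherical. Since $U$ deformation retracts onto $\Omega$, every connected $\Omega\subset\mathbb R^2$ satisfying (A) has a reliable formulation, whatever its number of holes.

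*Example* 3.6. The auxiliary variable in (b) can be necessary. Mazur [16] constructed a compact contractible smooth domain $\Omega\subset\mathbb R^4$ whose boundary is not simply connected. Describe it by one smooth inequality with nonzero gradient on the boundary. We may take $\psi_1=\psi$, and then $U$ is diffeomorphic to $\operatorname{int}\Omega$, which is not simply connected at infinity. The first paragraph of the proof of Theorem 5.1 below shows that $\Omega$ is not cellular.

## 4. Topological obstructions.

The necessity statements use only the following consequence of reliability.

**(P)** *For every smooth compactly supported $f$, every penalty sequence with $\{\Psi(z^k)\}$ bounded has bounded multipliers, and every accumulation point of $\{x^k\}$ is a KKT point of* (NSOCP).

### 4.1. Deformations of the lifted feasible set.

LEMMA 4.1. *If a formulation satisfies (P), then (2.2) holds on $\mathbb R^{n+\ell}$. Consequently, $S$ is a deformation retract of $\mathbb R^{n+\ell}$ and is contractible.*

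*Proof.* Otherwise, there are $t>0$ and points with $0<\Psi(z^k)\le t$ and $\|\nabla\Psi(z^k)\|\le k^{-2}$. With $f=0$ and $\rho_k=k/\Psi(z^k)$, they form a penalty sequence with $\|\mu^k\|=k$, contrary to (P). Now apply Lemma 2.2 with $a=\infty$. ∎

Let $R:\mathbb R^{n+\ell}\to S$ be the resulting retraction, and define

$$
S(p,r):=\{z\in S:\|Pz-p\|<r\}.
$$

The next lemma turns the absence of false KKT limits into information about $P$.

LEMMA 4.2. *Suppose that (P) holds, and let $p\in\Omega$ and $0<\varepsilon<r_0$. There is a homotopy $H_s:S(p,r_0)\to S$, $s\in[0,1]$, starting at the inclusion, such that $\sup_{s,z}\|H_s(z)-z\|<\infty$ and*

$$
\|PH_s(z)-p\|\le\|Pz-p\|+\varepsilon,\qquad\|PH_1(z)-p\|\le2\varepsilon. \tag{4.1}
$$

*Consequently, $S(p,r)\hookrightarrow S(p,r')$ is a weak homotopy equivalence whenever $0<r<r'\le r_0$.*

*Proof.* Set

$$
Q_\rho(z):=\|x-p\|^2+\frac\rho2\Psi(z)^2,\qquad A_\rho:=\{z:\varepsilon^2\le Q_\rho(z)\le r_0^2\}.
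$$

We claim that there are arbitrarily large $\rho$ for which

$$
\|\nabla Q_\rho\|\ge1/\rho\quad\text{on }A_\rho. \tag{4.2}
$$

Otherwise, there are $\rho_k\to\infty$ and $z^k\in A_{\rho_k}$ with $\nabla Q_{\rho_k}(z^k)\to0$. Then $\Psi(z^k)\to0$ and $\|x^k-p\|\le r_0$. These points form a penalty sequence for any smooth compactly supported $f$ that equals $\|x-p\|^2$ near $\operatorname{cl}B(p,r_0)$.

By (P), $\rho_k\Psi(z^k)$ is bounded, so $\rho_k\Psi(z^k)^2\to0$. An accumulation point $\bar x$ of $\{x^k\}$ is therefore a KKT point with $\varepsilon\le\|\bar x-p\|\le r_0$. This contradicts Lemma 2.1(b) and proves the claim.

Fix $\rho$ satisfying (4.2) and so large that $\|R(z)-z\|\le\varepsilon$ whenever $Q_\rho(z)\le r_0^2$. This is possible by Lemma 2.2(a). A partition of unity gives a smooth vector field $V$ on $\mathbb R^{n+\ell}$ with

$$
\|V\|\le2\rho,\qquad\langle\nabla Q_\rho,V\rangle\le0\ \text{ everywhere},\qquad\langle\nabla Q_\rho,V\rangle\le-1\ \text{ on }A_\rho.
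$$

Its flow $\varphi_t$ is complete. For $z\in S(p,r_0)$ and $t\ge0$,

$$
\|P\varphi_t(z)-p\|^2\le Q_\rho(\varphi_t(z))\le Q_\rho(z)=\|Pz-p\|^2,
$$

and $Q_\rho(\varphi_t(z))\le\varepsilon^2$ at $t=r_0^2$. Hence $H_s:=R\circ\varphi_{sr_0^2}$ satisfies (4.1). It moves points by at most $2\rho r_0^2+\varepsilon$.

Finally, consider a map of pairs $(D^i,\partial D^i)\to(S(p,r'),S(p,r))$, where $D^i$ is a closed disk and $i\ge0$. By compactness and (4.1), composing it with $H_s$ for small $\varepsilon$ gives a homotopy of maps of pairs that ends in $S(p,r)$. The pair is therefore $i$-connected for every $i$. ∎

### 4.2. Necessity of the topological conditions.

THEOREM 4.3. *Suppose that (A) holds and that a formulation satisfies (P). Then $\Omega$ is aspherical. If the formulation is bounded, then $\Omega$ is contractible. If $\ell=0$, then $\Omega$ is cellular.*

*Proof.* By Lemma 4.1, $\Omega=P(S)$ is connected. Let $\widehat U\to U$ be the universal cover, and let $\widehat\Omega$ be the preimage of $\Omega$. The set $\widehat\Omega$ is a deformation retract of $\widehat U$ and is the universal cover of $\Omega$. Since $S$ is contractible, $P|_S$ lifts to a map $\widehat P:S\to\widehat\Omega$.

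For $\widehat p\in\widehat\Omega$ over $p$ and $r\le r_0$, take the sheet of $\widehat U$ over $B(p,r)$ that contains $\widehat p$. Let $\widehat B(\widehat p,r)$ be its intersection with $\widehat\Omega$, and put

$$
T(\widehat p,r):=\widehat P^{-1}\big(\widehat B(\widehat p,r)\big).
$$

As $\widehat p$ ranges over the fiber of $p$, these sets partition $S(p,r)$ into open subsets. By Lemma 4.2, each inclusion $T(\widehat p,r)\subseteq T(\widehat p,r')$ with $r<r'\le r_0$ is a weak equivalence.

Let $r\le r_0/3$ and $\widehat p'\in\widehat B(\widehat p,r)$. For all small $r'>0$,

$$
T(\widehat p',r')\subseteq T(\widehat p,r)\subseteq T(\widehat p',2r)\subseteq T(\widehat p,3r). \tag{4.3}
$$

Fix a field $\Bbbk$. Both compositions of two consecutive inclusions in (4.3) induce isomorphisms in cohomology with coefficients in $\Bbbk$. The middle map is therefore both injective and surjective, and so all three maps are isomorphisms.

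All these spaces, as well as $S$ and $\widehat\Omega$, are retracts of manifolds. Their singular and sheaf cohomologies thus agree [7, Chapter III]. Let $\mathcal H^j$ be the sheaf on $\widehat\Omega$ associated with $O\mapsto H^j(\widehat P^{-1}(O);\Bbbk)$. We have shown that $H^j(T(\widehat p,r);\Bbbk)$ maps isomorphically onto the stalk of $\mathcal H^j$ at every point of $\widehat B(\widehat p,r)$. Hence $\mathcal H^j$ is locally constant. Since $\widehat\Omega$ is simply connected, $\mathcal H^j$ is constant, with stalk $V^j$, say.

We have $V^0\ne0$ because $S\ne\varnothing$. Also, $V^j=0$ for $j>n+\ell$, because open subsets of $S$ are retracts of open subsets of $\mathbb R^{n+\ell}$. The Leray spectral sequence of $\widehat P$ [7, Chapter IV] reads

$$
E_2^{ij}=H^i(\widehat\Omega;V^j)=\operatorname{Hom}_\Bbbk\big(H_i(\widehat U;\Bbbk),V^j\big)\ \Longrightarrow\ H^{i+j}(S;\Bbbk).
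$$

Let $i_0\le n$ be the largest index with $H_{i_0}(\widehat U;\Bbbk)\ne0$, and let $j_0$ be the largest index with $V^{j_0}\ne0$. Then $E_2^{i_0j_0}\ne0$, and by maximality every differential entering or leaving this position vanishes. Thus $H^{i_0+j_0}(S;\Bbbk)\ne0$. Since $S$ is contractible, $i_0=0$.

It follows that $\widehat U$ is acyclic over every field, and hence over $\mathbb Z$ [11, Corollary 3A.7]. It is also simply connected, so it is contractible by the Hurewicz and Whitehead theorems. Therefore $\Omega$ is aspherical.

Suppose now that $S$ is compact. Every stalk of $\mathcal H^0$ is nonzero, so $\widehat P(S)$ is dense in $\widehat\Omega$. Hence $\widehat\Omega=\widehat P(S)$ is a compact contractible Euclidean neighborhood retract. By the Lefschetz theorem, every deck transformation has a fixed point and is therefore the identity. Thus $\Omega=\widehat\Omega$ is contractible.

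Finally, if $\ell=0$, then $S=\Omega$. Lemma 2.2(b), with $a=\infty$, gives diffeomorphisms of $\mathbb R^n$ that fix $\Omega$ and carry an open ball containing $\Omega$ into arbitrarily small neighborhoods of $\Omega$. Hence $\Omega$ is cellular. ∎

This result limits the problems for which ERQN can hold everywhere.

COROLLARY 4.4. *Suppose that (A) holds. Consider a formulation that satisfies ERQN at every point and for which $\Psi$ is proper. Suppose that, for every smooth objective $f(x)$, its KKT points project to KKT points of* (NSOCP). *Then $\Omega$ is contractible, and it is cellular if $\ell=0$.*

*Proof.* By [19, Theorems 6.16 and 6.18], ERQN gives a local error bound at feasible points and excludes infeasible stationary points of $\Psi^2$. Lemma 2.1(a), applied to $F$, and compactness of the sublevel sets yield (2.2).

A penalty sequence with $\{\Psi(z^k)\}$ bounded has bounded iterates. At its infeasible iterates, $\|\mu^k\|\,\|\nabla\Psi(z^k)\|$ is bounded by (3.1), so $\{\mu^k\}$ is bounded. Then $\Psi(z^k)\to0$ and $\langle\mu^k,F(z^k)\rangle=-\|\mu^k\|^2/\rho_k\to0$. Every accumulation point is thus a KKT point of the formulation. Hence (P) holds, and Theorem 4.3 applies. ∎

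## 5. Construction of reliable formulations.

We will construct formulations with the following property.

**(D)** *There are $c,C>0$ such that every $z\notin S$ admits a vector $\xi$ with*

$$
\|\xi\|\le C,\qquad\|DF(z)\xi\|\le C,\qquad\langle\nabla\Psi(z),\xi\rangle\ge c.
$$

Property (D) implies $\|\nabla\Psi\|\ge c/C$ outside $S$. By Lemma 2.2(a), it also gives the global error bound $\operatorname{dist}(z,S)\le(3C/c)\Psi(z)$.

Moreover, if $\nabla f$ is bounded, then every augmented Lagrangian sequence satisfies

$$
\{\mu^k\}\text{ is bounded},\quad\Psi(z^k)\to0,\quad\langle\mu^k,F(z^k)\rangle\to0,\quad\operatorname{dist}(x^k,\Omega)\to0. \tag{5.1}
$$

Indeed, $\|\mu^k-\rho_k\Pi_{\mathbb K}(-F(z^k))\|\le\|\widetilde\mu^k\|$ by nonexpansiveness. Pairing this difference with $DF(z^k)\xi$ and using (2.1) for $F$, we obtain

$$
c\rho_k\Psi(z^k)\le C\|DF(z^k)^T\mu^k\|+C\|\widetilde\mu^k\|.
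$$

The right-hand side is bounded by (3.1), so $\{\mu^k\}$ is bounded. Hence $e^k:=(\mu^k-\widetilde\mu^k)/\rho_k\to0$ in both cases allowed for $\rho_k$. By Moreau's decomposition, $F(z^k)+e^k$ belongs to $\mathbb K$ and is orthogonal to $\mu^k$. Together with the global error bound, this gives the rest of (5.1).

### 5.1. Cellular and contractible feasible sets.

THEOREM 5.1. *Suppose that (A) holds and $\Omega$ is cellular. There is a smooth function $g\ge0$, vanishing near $\Omega$, such that the system $G(x)\in\mathbb L$, $-g(x)\ge0$ satisfies (D) and is reliable.*

*Proof.* Take an open neighborhood $O\subseteq U$ of $\Omega$ diffeomorphic to $\mathbb R^n$. It contains $\{\psi_1\le t\}$ for some $t>0$. By Lemma 2.2(b), every compact subset of $U$ lies in the image of $O$ under a diffeomorphism of $U$. By (T2), there is a diffeomorphism $\phi:\mathbb R^n\to U$.

Let $K:=\{\beta\le1\}$, and choose a closed ball $D$ with $K\subset\phi(\operatorname{int}D)$. By (T3), $\phi|_D$ extends to a diffeomorphism $\bar\phi$ of $\mathbb R^n$. The diffeomorphism $\phi\circ\bar\phi^{-1}:\mathbb R^n\to U$ is the identity near $K$. Consequently,

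$$
\beta_1:=\beta\circ\phi\circ\bar\phi^{-1}
$$

is smooth and proper on $\mathbb R^n$ and equals $\beta$ near $K=\{\beta_1\le1\}$. It has no critical points in $\{\beta_1\ge1\}$.

By properness, we can choose a smooth function $\chi$, with $\chi(0)=0$ and $\chi'>0$, growing so fast that $g:=\chi\circ\beta_1$ satisfies

$$
g\ge\psi,\qquad\|\nabla g\|\ge1+2\|DG\|\qquad\text{on }\{\beta_1\ge1\}.
$$

The new system has feasible set $\Omega$, and $\Psi^2=\psi^2+g^2$.

On $K\setminus\Omega$, take $\xi=\nu$. By (2.3), $\langle\nabla\Psi,\xi\rangle\ge\theta_0\psi/\Psi$. This is bounded away from zero because $K$ is compact and $g$ vanishes near $\Omega$. The Jacobian of the new system is bounded on $K$.

Outside $K$, take $\xi=\nabla g/\|\nabla g\|^2$. Then $\|\xi\|\le1$, $\|DG\,\xi\|\le1/2$, $\langle\nabla g,\xi\rangle=1$, and

$$
\langle\nabla\Psi,\xi\rangle\ge\frac{g-\psi/2}{\Psi}\ge\frac1{2\sqrt2}.
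$$

Thus (D) holds. Since $g$ vanishes near $\Omega$, passing to the limit in (3.1) and (5.1) proves reliability. ∎

COROLLARY 5.2. *Suppose that (A) holds and $\Omega$ is contractible. Then $\Omega$ has a bounded reliable formulation satisfying (D), with $\ell=1$ if $n\ge4$ and $\ell=0$ if $n\le3$.*

*Proof.* Let $n\ge4$. The system $G(x)\in\mathbb L$, $y=0$ satisfies (A) in $\mathbb R^{n+1}$. Its feasible set has the neighborhoods $\{\psi_1<t\}\times(-t,t)$, which are diffeomorphic to $\mathbb R^{n+1}$ by (T1). Apply Theorem 5.1 to this system. Its KKT points for $f\circ P$ project to KKT points of (NSOCP).

Let $n\le3$. For $0<t<a$, the set $\{\psi_1\le t\}$ is a compact contractible smooth domain in $\mathbb R^n$. Its boundary is a homology sphere of dimension at most two, and hence a sphere. By the smooth Schoenflies theorem in these dimensions, the domain is a ball. Thus $\Omega$ is cellular, and Theorem 5.1 applies. ∎

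### 5.2. Aspherical feasible sets.

The next construction generalizes the angle variable of the circle. A passage to the universal cover alone is not enough. The cover must be embedded with bounded derivative, since otherwise the residual in (3.1) could tend to zero merely because the auxiliary variables diverge.

THEOREM 5.3. *Suppose that (A) holds and $\Omega$ is aspherical. Then $\Omega$ has a reliable formulation satisfying (D), with $\ell=2n+10$.*

*Proof.* We use the following fact twice. For every positive continuous function $\delta$ on a Riemannian manifold, there is a smooth $\eta>0$ with $\eta+\|\nabla\eta\|<\delta$. To obtain it, sum a compactly supported partition of unity with sufficiently small positive coefficients.

*Step 1: embedding the cover.* Give $U$ the metric

$$
\|h\|_U^2:=\|h\|^2+\langle\nabla\beta,h\rangle^2.
$$

It is complete because the graph of $\beta$ is closed. Let $M:=\widehat U\times\mathbb R^4$, with the product of the lifted metric and the Euclidean metric, and let $X:M\to U$ be the natural map. At $u\in M$, every $h\in\mathbb R^n$ has a lift $\dot u\in T_uM$ with $DX(u)\dot u=h$ and $\|\dot u\|=\|h\|_U$.

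The manifold $M$ is complete. Since $\widehat U$ is contractible, (T1) gives a diffeomorphism $\phi:M\to\mathbb R^{n+4}$. Take $\varrho$ from (T4), and a smooth $\eta_0>0$ with $\|D(\eta_0,\eta_0\phi)\|\le1$. Then

$$
E:=(X,\varrho,\eta_0,\eta_0\phi):M\to\mathbb R^s,\qquad s:=2n+6,
$$

is a proper embedding with $\|DE\|\le2$. Since $E(M)$ is a closed submanifold, there is a smooth map $\tau:\mathbb R^s\to\mathbb R^{n+4}$ with $\tau\circ E=\phi$. Following Klee's device, define

$$
\Xi(u,w):=\big(E(u)+w,\ \phi(u)-\tau(E(u)+w)\big).
$$

This is a diffeomorphism from $M\times\mathbb R^s$ onto $\mathbb R^{3n+10}$. Indeed, the preimage of $(z',z'')$ is given by $u=\phi^{-1}(z''+\tau(z'))$ and $w=z'-E(u)$. Moreover, $\Xi(u,0)=(E(u),0)$. We regard $u$ and $w$ as smooth functions of $z=\Xi(u,w)$, and we let $x$ be the first $n$ coordinates of $z$.

*Step 2: rescaling the transverse variable.* Put $\psi_U:=(\psi^2+\beta^2)^{1/2}$ on $U$ and $\psi_M:=\psi_U\circ X$. Let $\Lambda(u)\ge1$ be a continuous bound for $\|D_w\Xi(u,w)\|$ and $\|D_wD_u\Xi(u,w)\|$ over $\|w\|\le2$. Choose a smooth $\eta>0$ on $M$ with

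$$
(\eta+\|\nabla\eta\|)\,\Lambda\,(1+\psi_M)<1. \tag{5.2}
$$

Let $\zeta$ be smooth and nondecreasing, equal to zero on $(-\infty,1]$ and to one on $[4,\infty)$. Since $\varrho(u)+\|w\|^2$ is proper, there is a smooth, positive, nondecreasing $\chi$ with $\chi(\varrho(u)+\|w\|^2)\ge\|D_w\Xi(u,w)\|$ everywhere. Define

$$
v:=\lambda(u,w)\,w,\qquad\lambda(u,w):=\frac1{\eta(u)}+\zeta(\|w\|^2)\,\chi\big(\varrho(u)+\|w\|^2\big).
$$

Then $\lambda$ is nondecreasing in $\|w\|$, and $\lambda\ge\|D_w\Xi\|$ everywhere.

If $\|v\|\le1+\psi_M(u)$, then $\|w\|\le\eta\|v\|<1$. Near such a point, $z=\Xi(u,\eta(u)v)$. Let $J$ be the derivative of this expression in $u$, with $v$ fixed:

$$
J\dot u=D_u\Xi(u,\eta v)\dot u+\langle\nabla\eta,\dot u\rangle D_w\Xi(u,\eta v)v.
$$

By (5.2), at such points,

$$
\|z-(E(u),0)\|\le\|v\|,\qquad\|J\dot u-(DE(u)\dot u,0)\|\le\frac{\|v\|}{1+\psi_M(u)}\|\dot u\|. \tag{5.3}
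$$

Our formulation is

$$
G(X(u))\in\mathbb L,\qquad-\beta(X(u))\ge0,\qquad v=0.
$$

Its feasible set $S=\{(E(u),0):X(u)\in\Omega\}$ projects onto $\Omega$, and $\Psi^2=\psi_M(u)^2+\|v\|^2$.

*Step 3: verification of (D).* Let $z\notin S$. Suppose first that $\|v\|\ge\psi_M(u)$. Keep $u$ fixed and move $w$ radially so that $\|v\|$ increases at unit rate. The speed of $w$ is at most $1/\lambda$, so the velocity $\xi$ of $z$ satisfies $\|\xi\|\le1$. Also, $\|DF(z)\xi\|=\sqrt2$ and $\langle\nabla\Psi,\xi\rangle=\|v\|/\Psi\ge1/\sqrt2$.

Suppose next that $\|v\|<\psi_M(u)$. At $X(u)\in U\setminus\Omega$, take $h:=\nu/\|\nu\|_U$. By (2.3),

$$
\langle\nabla\psi_U,h\rangle\ge\frac{\theta_0\psi+\beta\|\nabla\beta\|}{\psi_U\sqrt{1+\|\nabla\beta\|^2}}\ge c_0
$$

for a constant $c_0>0$. To justify the last bound, note that on $\{\beta\le1\}\setminus\Omega$ the gradient $\nabla\beta$ is bounded and $\psi/\psi_U$ is bounded away from zero. On $\{\beta\ge1\}$, both $\beta/\psi_U$ and $\|\nabla\beta\|$ are bounded away from zero.

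Let $\dot u$ be the lift of $h$, and set $\xi:=J\dot u$. By (5.3), $\|\xi\|\le3$. The variable $v$ is constant in this direction, $|\langle\nabla\beta,h\rangle|\le1$, and $DG$ is bounded on $U$. Hence $\|DF(z)\xi\|$ is uniformly bounded. Finally, $\langle\nabla\Psi,\xi\rangle\ge c_0\psi_M/\Psi\ge c_0/\sqrt2$. This proves (D).

*Step 4: the limits are KKT points.* Consider an augmented Lagrangian sequence. By (5.1), $\{x^k\}$ and $\{\mu^k\}$ are bounded. Let $\bar x$ be an accumulation point of $\{x^k\}$, so that $\bar x\in\Omega$. Pass to a subsequence along which $x^k\to\bar x$ and the multipliers of the constraint $G(X(u))\in\mathbb L$ converge to some $\bar\mu\in\mathbb L$.

Since $v^k\to0$, (5.3) gives $X(u^k)\to\bar x$. In particular, $\beta$ vanishes near $X(u^k)$ for large $k$. Hence $F(z^k)\to(G(\bar x),0)$, and (5.1) gives $\langle\bar\mu,G(\bar x)\rangle=0$.

Given $h\in\mathbb R^n$, let $\dot u^k$ be its lift at $u^k$, and set $\xi^k:=J\dot u^k$. For large $k$, we have $\|\dot u^k\|=\|h\|$ and $DF(z^k)\xi^k=(DG(X(u^k))h,0)$. By (5.3), $\{\xi^k\}$ is bounded and $P\xi^k\to h$. Pairing the residual in (3.1) with $\xi^k$ gives

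$$
\langle\nabla f(\bar x),h\rangle=\langle\bar\mu,DG(\bar x)h\rangle.
$$

Since $h$ is arbitrary, $\bar x$ is a KKT point. ∎

*Proof of Theorem 3.3.* Necessity is Theorem 4.3. Sufficiency follows from Theorem 5.3, Corollary 5.2, and Theorem 5.1. All three constructions satisfy (D) and combine $G$ only with smooth maps. ∎

## 6. Formulations with Lipschitz Jacobians.

Complexity estimates usually require a Lipschitz Jacobian. The construction of Theorem 5.3 does not provide a global Lipschitz constant, and in general no construction can.

A finitely generated group has *polynomial growth of degree at most $\ell$* if the number of its elements of word length at most $t$ is $O(t^\ell)$. By Gromov's theorem [10], such a group has a nilpotent subgroup of finite index.

THEOREM 6.1. *Suppose that (A) holds and that $\Omega$ has a reliable formulation with $\ell$ auxiliary variables and globally Lipschitz $DF$. Then $\Omega$ is aspherical, and $\pi_1(\Omega)$ has polynomial growth of degree at most $\ell$.*

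*Proof.* Asphericity follows from Theorem 4.3, and we keep the notation of its proof. The deck group $\Gamma\cong\pi_1(\Omega)$ is finitely generated because $\Omega$ is a compact Euclidean neighborhood retract. Fix $z_0\in S$, and put

$$
\widehat p:=\widehat P(z_0),\qquad p:=Pz_0,\qquad r:=r_0/3,\qquad T_\gamma:=T(\gamma\widehat p,r)\quad(\gamma\in\Gamma).
$$

We first show that the sets $T_\gamma$ are uniformly separated. Let $L$ be the Lipschitz constant of $DF$, and let $z\in T_\gamma$ and $z'\in T_{\gamma'}$ satisfy $\|z-z'\|\le\sigma$. Convexity of $\mathbb K$ gives $\Psi\le L\sigma^2$ on the segment joining them. By Lemma 2.2(a), for a small $\sigma>0$ independent of $z$ and $z'$, the retraction $R$ maps this segment to a path in $S(p,2r)$. Such a path stays over one sheet, so $\gamma=\gamma'$.

Next, let $\widehat p_2\in\widehat B(\widehat p_1,r)$ lie over $p_2$. Then $T(\widehat p_1,r)\subseteq T(\widehat p_2,2r)$. Apply Lemma 4.2 with center $p_2$ and $\varepsilon=r/3$. The homotopy keeps $T(\widehat p_2,2r)$ over one sheet and moves it into $T(\widehat p_2,r)$. The displacement is bounded by a constant that depends only on $p_2$.

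For each element $g$ of a finite symmetric generating set, join $\widehat p$ to $g\widehat p$ by a finite chain of such steps. Its translate by $\gamma$ joins $\gamma\widehat p$ to $\gamma g\widehat p$ and has the same projection to $\Omega$. Hence there is $C>0$ such that every point of $T_\gamma$ is within distance $C$ of a point of $T_{\gamma g}$, for all $\gamma$ and all generators $g$.

The elements of word length at most $t$ therefore give $\sigma$-separated points of $\Omega\times\mathbb R^\ell$ within distance $Ct$ of $z_0$. Since $\Omega$ is compact, there are $O(t^\ell)$ such points. ∎

*Example* 6.2. The bound is attained by the torus $\{x\in(\mathbb R^2)^d:\|x_j\|^2=1,\ j=1,\dots,d\}$, whose fundamental group is $\mathbb Z^d$. The formulation $x_j=(\cos y_j,\sin y_j)$ has $d$ auxiliary variables and a Lipschitz Jacobian. Moving $x$ alone verifies (D), and (3.1) shows that the tangential derivatives of $f$ vanish at every accumulation point. Hence it is reliable.

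By contrast, a planar disk with two holes has a free fundamental group of rank two, which grows exponentially. It has reliable formulations, but none with a globally Lipschitz Jacobian.

## 7. Conclusions.

For compact feasible sets satisfying a local error bound, topology decides whether some description of the constraints makes the augmented Lagrangian method globally convergent with bounded multipliers. The exact conditions are cellularity in the original variables, contractibility with bounded auxiliary variables, and asphericity with arbitrary ones. The proofs use only that the cones are closed, convex, and self-dual, so they also cover semidefinite constraints.

Reliability is a worst-case property of all approximately stationary sequences. The obstructions do not show that a particular inner solver fails from typical starting points. Likewise, the constructions establish existence and are not efficient modeling procedures.

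Two questions remain open. The first is whether every aspherical set satisfying (A), with a fundamental group of polynomial growth, has a reliable formulation with a globally Lipschitz Jacobian. The second is how the characterization changes for unbounded feasible sets.

## REFERENCES

[1] R. Andreani, G. Haeser, R. W. Prado, and L. D. Secchin. Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online, 2025; revised 2026.

[2] R. Andreani, G. Haeser, M. L. Schuverdt, and L. D. Secchin. A relaxed quasinormality condition and the boundedness of dual augmented Lagrangian sequences. *SIAM Journal on Optimization*, 35(4):2474–2489, 2025.

[3] S. P. Bhat and D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters*, 39:63–70, 2000.

[4] E. G. Birgin, A. De Marchi, and P. Mehlitz. Elastically safeguarded augmented Lagrangian methods. arXiv:2607.02697, 2026.

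[5] A. Borel and J.-P. Serre. Impossibilité de fibrer un espace euclidien par des fibres compactes. *Comptes Rendus de l'Académie des Sciences de Paris*, 230:2258–2260, 1950.

[6] N. Boumal, C. Criscitiello, and Q. Rebjock. Smooth, globally Polyak-Łojasiewicz functions are nonlinear least-squares. arXiv:2604.07972, 2026.

[7] G. E. Bredon. *Sheaf Theory*. Springer, second edition, 1997.

[8] B. M. Garay. Strong cellularity and global asymptotic stability. *Fundamenta Mathematicae*, 138:147–154, 1991.

[9] R. E. Greene and H. Wu. $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. *Annales Scientifiques de l'École Normale Supérieure*, 12:47–84, 1979.

[10] M. Gromov. Groups of polynomial growth and expanding maps. *Publications Mathématiques de l'IHÉS*, 53:53–78, 1981.

[11] A. Hatcher. *Algebraic Topology*. Cambridge University Press, 2002.

[12] M. W. Hirsch. *Differential Topology*. Springer, 1976.

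[13] C. Kanzow and J. Krüger. Convergence of the safeguarded augmented Lagrangian method under the Polyak-Lojasiewicz constraint qualification for constrained composite optimization. arXiv:2606.25567, 2026.

[14] V. L. Klee. Some topological properties of convex sets. *Transactions of the American Mathematical Society*, 78:30–45, 1955.

[15] E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. *Mathematical Programming*, 209:63–111, 2025.

[16] B. Mazur. A note on some contractible 4-manifolds. *Annals of Mathematics*, 73:221–228, 1961.

[17] J. Milnor. Differential topology. In *Lectures on Modern Mathematics*, volume II, pages 165–183. Wiley, 1964.

[18] M. F. Sahin, A. Eftekhari, A. Alacaoglu, F. Latorre, and V. Cevher. An inexact augmented Lagrangian framework for nonconvex optimization with nonlinear constraints. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

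[19] D. O. dos Santos and T. P. da Silveira. Quasinormality in nonlinear second-order cone programming. Optimization Online, 2026.

[20] J. Stallings. The piecewise-linear structure of Euclidean space. *Proceedings of the Cambridge Philosophical Society*, 58:481–488, 1962.

[21] F. W. Wilson. The structure of the level surfaces of a Lyapunov function. *Journal of Differential Equations*, 3:323–329, 1967.

[22] S. Zuo, Q. Lin, W. Liu, and Y. Xu. Constraint qualifications and regularity conditions for nonlinear constraint systems. arXiv:2611.00526, 2026.
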